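\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Residual--time restarting on long time intervals: a time-independent restart count, and spectral collapse for skew-Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time-restarted Krylov subspace evaluation of $\exp(-tA)v$, in exact arithmetic, as $t\to\infty$. If the numerical range of $A$ lies in the closed right half-plane, residual--time restarting with restart length $k\ge2$ and tolerance $\eps$ makes at most $C_k\|A\|^2\|v\|^2/\eps^2$ restarts, however large $t$ is. The exponent $2$ is sharp for every $k$. For skew-Hermitian $A$ and a constant time step below a sharp resonance threshold, the spectral measure of the computed solution converges to a measure with at most $k$ atoms. For even $k$ and small steps the limit solves an extremal moment problem. If the initial measure has an interval as its support, the limit is then close to its Gauss rule when $k\equiv0\pmod4$ and to its Gauss--Lobatto rule when $k\equiv2\pmod4$.
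\end{abstract}

\end{frontmatter}

\section{Introduction}
Krylov subspace methods compute $\exp(-tA)v$ by projecting the system $y'=-Ay$ onto a subspace of small dimension $k$. If memory restricts $k$, one can advance over a part of the time interval and start again from the vector reached.

This is done in the Lanczos propagator of Park and Light~\cite{PL} and in EXPOKIT~\cite{Sidje}; step selection by error bounds is studied in~\cite{JAK}. In the residual--time (RT) restarting of Botchev and Knizhnerman~\cite{BK}, a cycle lasts until the residual norm reaches a tolerance $\eps$. They observe that the steps level off, and their adaptive method ART predicts the number of remaining restarts as the remaining time divided by the current step. For the $\varphi$ function, \cite[Section~5]{BKT} shows that a finite time interval requires finitely many restarts and estimates their number by a quantity proportional to $t$. For skew-Hermitian $A$, every cycle is known to conserve the norm and the energy, i.e., the moments of order $0$ and $1$ of the spectral measure of the solution~\cite{Lubich}. The exact flow conserves the whole measure.

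In this paper we ask what happens if the restarted method is left running. Do the restarts go on forever, and what becomes of the spectral measure? We work in exact arithmetic with $k\ge2$ and obtain the following answers.
\begin{enumerate}
\item If $\Re(x^*Ax)\ge0$ for all $x$, RT restarting covers all of $[0,\infty)$ with at most $C_k\|A\|^2\|v\|^2/\eps^2$ restarts (Theorem~\ref{t:count}). The exponent $2$ cannot be lowered for any $k$ (Theorem~\ref{t:sharp}).
\item Let $A$ be skew-Hermitian with spectral width $L$, and let the steps be prescribed in a compact subset of $(0,2\pi(k-1)/L)$. Then the spectral measure converges and at most $k$ frequencies survive. The constant $2\pi(k-1)$ is sharp (Theorem~\ref{t:collapse}).
\item For small constant steps we identify the surviving frequencies, provided that $k$ is even or the initial measure is symmetric with no atom at zero. The answer depends on $k$ modulo $4$ (Theorem~\ref{t:select}). Under the same assumptions we find how the RT steps vary as $\eps\to0$ (Theorem~\ref{t:rt}).
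\end{enumerate}

The closest long-time results known to us concern Forsythe's conjecture~\cite{Forsythe} on restarted conjugate gradients. According to~\cite{CST}, it holds for restart lengths up to $3$ and fails from $4$ on; see also~\cite{FLLT}. That iteration restarts from the last Arnoldi vector, so it differs from ours, for which convergence holds at every $k\ge2$. We take from this line of work the strategy of summing increments against a bounded monotone quantity.

Section~\ref{s:count} describes the method and bounds the number of restarts. Section~\ref{s:skew} treats the skew-Hermitian case. Examples are given in Section~\ref{s:ex} and conclusions in Section~\ref{s:fin}.

\section{Counting the restarts}\label{s:count}
\subsection{Preliminaries}
Throughout, $A$ is a matrix, or a bounded operator on a complex Hilbert space, with
\begin{equation}\label{fov}
S=\tfrac12(A+A^*)\ge0 ,
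\end{equation}
and $k\ge2$. A cycle started from $x$ builds the Arnoldi decomposition $AV_k=V_kH_k+h_{k+1,k}v_{k+1}e_k^T$ with $v_1=x/\|x\|$. The approximation and its residual are
\begin{equation}\label{res}
y(s)=\|x\|V_ke^{-sH_k}e_1,\qquad r(s)=-y'(s)-Ay(s)=\rho(s)v_{k+1},
\end{equation}
where $\rho(s)=-\|x\|h_{k+1,k}e_k^Te^{-sH_k}e_1$. If the Krylov subspace is invariant, $y$ is exact and $r=0$.

Time restarting with steps $\delta_0,\delta_1,\dots$ sets $x_0=v$ and $x_{j+1}=y(\delta_j)$, where $y$ is the approximation started from $x_j$. We write $t_j=\delta_0+\dots+\delta_{j-1}$. RT restarting is the choice
\begin{equation}\label{rt}
\delta_j=\sup\{\delta:\ \|r(s)\|\le\eps\text{ for }0\le s\le\delta\}.
\end{equation}
This is the rule of~\cite{BK} with the residual monitored at all times instead of on a grid. Since $r(0)=0$, we have $\delta_j>0$. If $\delta_j$ is finite, then $\|r(\delta_j)\|=\eps$. If it is infinite, the process ends. Let $N$ be the number of finite steps. A run on any interval $[0,t]$ makes at most $N$ restarts.

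\subsection{A balance relation for the residual}
\begin{lemma}\label{l:bal}
For a cycle started from $x$ and any $\delta\ge0$,
\begin{align}
\|y(\delta)\|^2&=\|x\|^2-2\int_0^\delta\|S^{1/2}y\|^2ds,\label{bal0}\\
\|Ay(\delta)\|^2&=\|Ax\|^2+\|r(\delta)\|^2-2\int_0^\delta\|S^{1/2}y'\|^2ds.\label{bal1}
\end{align}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto the Krylov subspace. Both $u=y$ and $u=y'$ lie in this subspace and solve $u'=-\Pi Au$, so $(\|u\|^2)'=-2\|S^{1/2}u\|^2$. Moreover $r=-(I-\Pi)Ay$, whence $\|Ay\|^2=\|y'\|^2+\|r\|^2$. Integrate and use $r(0)=0$.
\end{proof}

The Pythagorean relation in this proof is used in variational quantum dynamics to measure the local error~\cite{MB}. Combined with~\eqref{rt}, it counts the restarts. Indeed, if $A^*=-A$, then
\begin{equation}\label{counter}
\|Ax_j\|^2=\|Av\|^2+j\eps^2,\qquad\text{so that}\qquad
N\le\frac{\|A\|^2\|v\|^2-\|Av\|^2}{\eps^2}.
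\end{equation}

\subsection{A bound independent of the final time}
For $S\ne0$ the integral in~\eqref{bal1} works against the gain $\eps^2$. We control it by separating low and high frequencies in time. Put $\hat g(\xi)=\int e^{-i\xi s}g(s)\,ds$, and let $|\cdot|_p$ be the $L^p$ norm in time. Fix a Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$. For $\Omega\ge2$ define
\[
g^\sharp=g-\phi_\Omega*g,\qquad \phi_\Omega(s)=\Omega\phi(\Omega s).
\]

\begin{lemma}\label{l:high}
Let $\chi$ be a monic polynomial of degree $k$ with zeros in the closed unit disc. Suppose that $\chi(d/ds)\rho=0$ and $|\rho|\le\eps$ on $[0,\delta]$. Let $g=\rho$ on $[0,\delta]$ and $g=0$ elsewhere. Then $|g^\sharp|_1\le C\eps/\Omega$, where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
Rescale so that $\eps=\Omega=1$. The zeros of $\chi$ then have modulus at most $1/2$. If $\delta\le1$, we have $|g^\sharp|_1\le1+|\phi|_1$.

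Let $\delta>1$. The pairs consisting of such a $\chi$ and initial data with $\max_{m<k}|\rho^{(m)}(0)|=1$ form a compact set, on which $\max_{[0,1]}|\rho|$ is continuous and positive. Hence the derivatives of our $\rho$ of order less than $k$ are bounded at $0$ in terms of $k$ alone. By reflection the same holds at $\delta$. Integration by parts gives
\[
\chi(i\xi)\hat g(\xi)=a_0(\xi)+e^{-i\xi\delta}a_1(\xi),
\]
with polynomials $a_0,a_1$ of degree less than $k$ and bounded coefficients. We have $|\chi(i\xi)|\ge(|\xi|/2)^k$ for $|\xi|\ge1$. Therefore the two functions $(1-\hat\phi(\xi))a_m(\xi)/\chi(i\xi)$ and their first derivatives are bounded in $L^2$. By Plancherel's theorem and the Cauchy--Schwarz inequality with weight $1+s^2$, their inverse transforms are bounded in $L^1$. The function $g^\sharp$ is the sum of the first inverse transform and a translate of the second.
\end{proof}

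\begin{theorem}\label{t:count}
For every $k\ge2$ there is a constant $C_k$ such that, for all $A$ satisfying~\eqref{fov}, all $v$ and all $\eps>0$, RT restarting~\eqref{rt} has
\[
N\le C_k\,\frac{\|A\|^2\|v\|^2}{\eps^2}.
\]
\end{theorem}
\begin{proof}
By scaling, let $\|A\|=\|v\|=1$. Suppose that $J$ restarts take place. Let $\tilde y$ be the computed solution on $[0,t_J]$, continued by the exact flow for $s>t_J$. Let $r$ be its residual, taken to be zero outside $[0,t_J]$, and let $y_*(s)=e^{-sA}v$. By~\eqref{bal0} and its analogue for the exact flow, each of the functions
\[
S^{1/2}\tilde y,\qquad S^{1/2}y_*,\qquad S^{1/2}y_*'
\]
has squared $L^2(0,\infty)$ norm at most $1/2$. The function $z=S^{1/2}(y_*-\tilde y)$, extended by zero to $s<0$, belongs to $H^1(\mathbb R)$ and satisfies $|z|_2^2\le2$. Summing~\eqref{bal1} over the cycles gives
\begin{equation}\label{sum}
J\eps^2\le1+2|S^{1/2}\tilde y'|_2^2\le3+4|z'|_2^2 .
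\end{equation}

The error $e=y_*-\tilde y$ is bounded and solves $e'=-Ae+r$, $e(0)=0$. Take its Laplace transform at $\gamma+i\xi$ and let $\gamma\downarrow0$. For almost all $|\xi|\ge2$ we obtain $\hat z(\xi)=S^{1/2}(i\xi+A)^{-1}\hat r(\xi)$, and hence $\|\xi\hat z(\xi)\|\le2\|\hat r(\xi)\|$. Splitting the Plancherel integral at $|\xi|=2\Omega$ yields
\[
|z'|_2^2\le4\Omega^2|z|_2^2+4|r^\sharp|_2^2\le8\Omega^2+4|r^\sharp|_2^2 .
\]

By~\eqref{res}, $r$ is a sum of $J$ pieces. Each is a unit vector times a translate of a function covered by Lemma~\ref{l:high}, with $\chi$ the characteristic polynomial of $-H_k$. Thus $|r^\sharp|_1\le CJ\eps/\Omega$. Also $|r^\sharp|_\infty\le(1+|\phi|_1)\eps$, so
\[
|r^\sharp|_2^2\le|r^\sharp|_1|r^\sharp|_\infty\le C'J\eps^2/\Omega,
\]
where $C'$ depends only on $k$. Now~\eqref{sum} gives $J\eps^2\le3+32\Omega^2+16C'J\eps^2/\Omega$. With $\Omega=\max\{2,32C'\}$ we conclude that $J\eps^2\le6+64\Omega^2$.
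\end{proof}

\begin{remark}
The proof allows the restart length to vary between $2$ and $k$, as in ART. It also allows any steps with $\|r\|\le\eps$ on $[0,\delta_j]$ and $\|r(\delta_j)\|\ge\vartheta\eps$, with a constant that then depends on $\vartheta>0$ as well.
\end{remark}

\section{The skew-Hermitian case}\label{s:skew}
\subsection{One cycle in terms of the spectral measure}
From now on $A=iB$ with $B=B^*$, and $\|v\|=1$. The spectral measure $\mu$ of $x$ is defined by $\int g\,d\mu=x^*g(B)x$. That of $x_j$ is denoted by $\mu_j$; by~\eqref{bal0} it is a probability measure. Convergence of measures means weak convergence. If $A$ and $v$ are real, the $\mu_j$ are symmetric about zero. Conversely, every symmetric, finitely supported probability measure comes from a real vector and a real skew-symmetric matrix that depends only on the support.

Suppose that $\supp\mu$ has more than $k$ points. Let $\psi$ be the monic orthogonal polynomial of degree $k$ for $\mu$, and $\|\psi\|_\mu$ its $L^2(\mu)$ norm. Its zeros $\theta=(\theta_1,\dots,\theta_k)$ are the Ritz values of $B$ and lie in the convex hull of $\supp\mu$. We have $y(s)=p_s(B)x$, where $p_s$ is the polynomial of degree less than $k$ that interpolates $e^{-is\lambda}$ at $\theta$~\cite{Saad}. Let $c_s$ be its coefficient of $\lambda^{k-1}$. Let $Q_s$ be the real polynomial equal to $|p_s|^2-1$ on the real line. The residual and the spectral measure $\mu_+$ of $y(s)$ satisfy
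\begin{equation}\label{step}
\|r(s)\|=|c_s|\,\|\psi\|_\mu,\qquad d\mu_+=(1+Q_s)\,d\mu,\qquad Q_s=\psi q_s,\quad\deg q_s\le k-2 .
\end{equation}
The first formula holds because $\lambda p_s-c_s\psi$ has degree less than $k$, and the last because $|p_s(\theta_i)|=1$. The coefficients of $p_s$ and $q_s$ are analytic functions of $(s,\theta)\in\mathbb R^{k+1}$, with Hermite interpolation at repeated nodes.

Subtracting from a smooth function $g$ its interpolant at $\theta$, which is orthogonal to $\psi$, we get
\begin{equation}\label{dd}
\int g\psi\,d\mu=\int g[\theta_1,\dots,\theta_k,\lambda]\,\psi(\lambda)^2\,d\mu(\lambda).
\end{equation}
The divided difference is bounded by the maximum of $|g^{(k)}|/k!$ on the convex hull of $\supp\mu$.

To describe short steps, write
\[
k=2\ell+d,\quad d\in\{0,1\},\qquad\sigma=(-1)^{\ell+1},\qquad
\eta(s)=\frac{2s^{k+d}}{(k+d)(k-1)!},
\]
and let $E_m(z)=\sum_{i=0}^m z^i/i!$. The sign $\sigma$ is the one familiar from the stability of Runge--Kutta methods on the imaginary axis~\cite{KS}.

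\begin{lemma}\label{l:small}
Let $k$ be even, or let the nodes be symmetric about zero. As $s\downarrow0$, uniformly for bounded $\theta$ and bounded complex $\lambda$,
\[
|c_s|=\frac{s^{k-1}}{(k-1)!}\,(1+O(s)),\qquad
Q_s(\lambda)=\sigma\eta(s)\,\lambda^d\psi(\lambda)\,(1+O(s^2)),
\]
where the term $O(s^2)$ is a real polynomial in $\lambda$ of degree at most $k-2$.
\end{lemma}
\begin{proof}
The first formula follows because $c_s$ is the divided difference of $e^{-is\lambda}$ at $\theta$. For the second, display the dependence on the nodes. Scaling and complex conjugation give
\[
Q_{s,\theta}(\lambda)=Q_{1,s\theta}(s\lambda),\qquad Q_{1,-\theta}(-\lambda)=Q_{1,\theta}(\lambda).
\]
If $k$ is odd and the nodes are $0,\pm\theta_1,\dots,\pm\theta_\ell$, then $Q$ is even and $\psi$ is odd, so $\lambda$ divides $q$. In both cases, therefore, $Q_{1,\theta}=\lambda^d\psi\,G(\lambda,\theta)$ with $G$ analytic and $G(-\lambda,-\theta)=G(\lambda,\theta)$. Hence $G(s\lambda,s\theta)=G(0,0)+O(s^2)$.

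For $s=1$ and $\theta=0$ the interpolant is $T(\lambda)=E_{k-1}(-i\lambda)$. From $T'=-iT-(-i)^k\lambda^{k-1}/(k-1)!$ we find
\[
(|T|^2)'=-\frac{2\lambda^{k-1}}{(k-1)!}\Re\big((-i)^k\,\overline T\big)
=\frac{2\sigma\lambda^{k+d-1}}{(k-1)!}+O(\lambda^{k+d}).
\]
Thus $G(0,0)=\sigma\eta(1)$.
\end{proof}

\subsection{Sharpness of the restart count}
\begin{theorem}\label{t:sharp}
For every $k\ge2$ there are a real skew-symmetric matrix $A$ with $\|A\|=1$ and a constant $C_k'>0$ with the following property. For every sufficiently small $\eps$, some real unit vector $v$ gives $N\ge C_k'\eps^{-2}$.
\end{theorem}
\begin{proof}
All measures in this proof are symmetric.

\emph{The case $k=2$.} Put total weight $w\in(0,1)$ at $\pm1$ and the rest at $0$. Then $\psi=\lambda^2-w$ and $\|r(s)\|^2=(1-w)\sin^2(s\sqrt w)$. A restart occurs exactly when $1-w>\eps^2$, and by~\eqref{counter} it raises $w$ by $\eps^2$. So $N=\lceil(1-w_0)/\eps^2\rceil-1$, where $w_0$ is the initial weight.

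\emph{The case $k=3$.} Put total weight $w\in(0,1)$ at $\pm1$ and the rest at $\pm1/2$. The nodes are $0,\pm\theta_1$, so $\sup_s|c_s|=2/\theta_1^2\ge2$. With $\alpha=(1-w)/4$,
\[
\|\psi\|_\mu^2=\frac9{16}\,\frac{\alpha w}{\alpha+w}\ge\frac9{64}\,w(1-w).
\]
By~\eqref{counter}, each restart raises $w$ by $4\eps^2/3$. The process can end only when $1-w=O(\eps^2)$. In both cases $N\eps^2\to1-\|Av\|^2$, so the bound in~\eqref{counter} is asymptotically attained.

\emph{The case $k\ge4$.} We construct a weak pair of modes $\pm1$ that is damped by short steps and amplified by long ones, so that its amplitude stays of order $\eps$. The norm of $A$ will depend only on $k$, and a final rescaling makes it $1$.

First choose reference nodes $\theta^0$. If $\sigma=-1$, put all of them at $0$. If $\sigma=1$, put $k-2$ of them at $0$ and two at $\pm R$, with $R>1$ large. In both cases $\sigma\psi(1)<0$. We claim that
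\begin{equation}\label{claim}
\inf_{s\ge0}|p_s(1)|>0,\qquad |p_s(1)|\to\infty,\quad|c_s|\to\infty\quad(s\to\infty).
\end{equation}
By Schur's theorem~\cite{Schur}, $E_m$ is irreducible over $\mathbb Q$ for $m\ge1$. A purely imaginary zero would be common to $E_m(z)$ and $E_m(-z)$ and would force them to be proportional, which they are not. So $|E_m(-is)|/(1+s)^m$ has a positive lower bound on $s\ge0$.

For $\sigma=-1$ this proves~\eqref{claim}, since $p_s(\lambda)=E_{k-1}(-is\lambda)$. For $\sigma=1$,
\begin{gather*}
p_s(\lambda)=E_{k-3}(-is\lambda)+\lambda^{k-2}(\alpha_s+c_s\lambda),\\
\alpha_s\pm Rc_s=(\pm R)^{2-k}\big(e^{\mp isR}-E_{k-3}(\mp isR)\big).
\end{gather*}
Hence $|\alpha_s|$ and $|c_s|$ are at most $2(1+s)^{k-3}/R$, and $|c_s|\sim s^{k-3}/(R^2(k-3)!)$ as $s\to\infty$. This proves~\eqref{claim} for large $R$.

By~\eqref{claim}, continuity and Lemma~\ref{l:small}, we can choose successively positive constants $\kappa<1$, $s_1$, $C_1$, $s_2>s_1$, $\Gamma\ge1$, $s_0<s_1$ and $C_0$ such that, for all symmetric nodes in a neighbourhood $U$ of $\theta^0$,
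\begin{gather*}
\kappa\le|p_s(1)|\le\Gamma\ \text{ on }[0,s_2],\qquad
|p_s(1)|\le1\ \text{ on }[0,s_0],\qquad
|p_s(1)|\ge1\ \text{ on }[s_1,s_2],\\
|c_{s_0}|\ge C_0,\qquad |c_s|\le C_1\ \text{ on }[0,s_1],\qquad |c_{s_2}|>4C_1/\kappa .
\end{gather*}
Fix a symmetric tuple of distinct points $\xi_1,\dots,\xi_k\ne\pm1$ in the interior of $U$. Consider probability measures with weights $w_i\ge1/(2k)$ at $\xi_i$ and weight $a^2/2$ at each of $\pm1$. Their Gram matrices for $1,\dots,\lambda^{k-1}$ are uniformly positive definite, so $\psi=\prod_i(\lambda-\xi_i)+O(a^2)$. Put $W=\prod_i|1-\xi_i|$. For small $a>0$ it follows that $\theta\in U$ and $Wa/2\le\|\psi\|_\mu\le2Wa$.

Let $b=Wa/\eps$ lie in $I=[\kappa/(2C_1),\,2\Gamma/C_0]$, with $\eps$ small. By~\eqref{step}, $\|r(s_2)\|>\eps$. So a restart occurs at some $\delta<s_2$, and it replaces $b$ by $b_+=|p_\delta(1)|\,b$.
\begin{itemize}
\item If $b<1/(2C_1)$, then $\delta\ge s_1$ and $b_+\ge b$. Otherwise $b_+\ge\kappa/(2C_1)$.
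\item If $b>2/C_0$, then $\delta\le s_0$ and $b_+\le b$. Otherwise $b_+\le2\Gamma/C_0$.
\end{itemize}
Thus $b_+\in I$. Each $w_i$ changes by $w_i\psi(\xi_i)q_\delta(\xi_i)=O(\eps^2)$. Start with $b\in I$ and equal weights $w_i$. Then the restarts continue at least until some $w_i$ falls below $1/(2k)$, which takes at least a constant times $\eps^{-2}$ cycles.
\end{proof}

\subsection{Collapse of the spectral measure}
We now prescribe the steps, so that there are infinitely many cycles. Lemma~\ref{l:bal} shows that the squared residual norms at the restarts are summable. This is not enough to control $\|\psi\|_\mu$, because $c_s$ can vanish. The proof below uses another monotone quantity.

\begin{theorem}\label{t:collapse}
Let $A^*=-A$, $k\ge2$, and let $\supp\mu_0$ lie in an interval of length $L>0$. If
\[
0<\inf_j\delta_j\le\sup_j\delta_j<\frac{2\pi(k-1)}L ,
\]
then $\mu_j$ converges to a probability measure $\mu_\infty$ supported on at most $k$ points. For every constant step $\delta>2\pi(k-1)/L$ this fails for some real skew-symmetric $A$ and real $v$.
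\end{theorem}
\begin{proof}
A real shift of $B$ multiplies $y(s)$ by a unimodular scalar. So we may assume that the interval is $[-1,1]$ and that the steps lie in a compact set $\Delta\subset(0,\pi(k-1))$. If some $\mu_j$ is supported on at most $k$ points, all later cycles are exact and the measure stays fixed. Assume that this does not happen.

For $s\in\Delta$ and $\theta\in[-1,1]^k$ the polynomial $p_s$ is not constant. Indeed, at a repeated node its derivative is nonzero. At $k$ distinct nodes, equal values would require a spread of at least $2\pi(k-1)/s>2$. By compactness, the coefficients of $\lambda,\dots,\lambda^{k-1}$ in $p_s$ have a sum of squared moduli bounded away from zero. By equivalence of norms on polynomials of degree less than $k$, we can fix $R\ge2$ such that
\begin{equation}\label{big}
\int_1^2|p_s(Ru)|^2du\ge6^{2k+1}+1\qquad(s\in\Delta,\ \theta\in[-1,1]^k).
\end{equation}

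Let $z\in[R,2R]$. The polynomial $(q_s(\lambda)-q_s(z))/(z-\lambda)$ is orthogonal to $\psi$. The divided difference of $1/(z-\cdot)$ at $\theta_1,\dots,\theta_k,\lambda$ equals $1/(\psi(z)(z-\lambda))$. Hence~\eqref{step} and~\eqref{dd} give
\[
\int\frac{d(\mu_+-\mu)(\lambda)}{z-\lambda}=\big(|p_s(z)|^2-1\big)W(z),\qquad
W(z)=\frac1{\psi(z)^2}\int\frac{\psi(\lambda)^2}{z-\lambda}\,d\mu(\lambda).
\]
The distance from $z$ to any point of $[-1,1]$ is between $R/2$ and $3R$, so
\[
(3R)^{-2k-1}\|\psi\|_\mu^2\le W(z)\le6^{2k+1}(3R)^{-2k-1}\|\psi\|_\mu^2 .
\]
Put $F(\lambda)=R^{-1}\int_R^{2R}(z-\lambda)^{-1}dz$. Averaging over $z$ and using~\eqref{big}, we obtain
\[
\int F\,d(\mu_+-\mu)\ge(3R)^{-2k-1}\|\psi\|_\mu^2 .
\]
Since $0<F\le1$ on $[-1,1]$, the orthogonal polynomials $\psi_j$ of the $\mu_j$ satisfy
\begin{equation}\label{summable}
\sum_j\|\psi_j\|_{\mu_j}^2\le(3R)^{2k+1}.
\end{equation}

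For any polynomial $g$, formula~\eqref{dd} applied to $gq_s$ gives $|\int g\,d(\mu_{j+1}-\mu_j)|\le C_g\|\psi_j\|^2_{\mu_j}$, with $C_g$ independent of $j$. By~\eqref{summable} all moments converge, so $\mu_j$ converges to some $\mu_\infty$. Any limit point $\psi_\infty$ of the $\psi_j$ is monic of degree $k$ and has $\int\psi_\infty^2d\mu_\infty=0$. This proves the first assertion.

Now let $\delta>\pi(k-1)$. Put $\theta_i=(2i-k-1)\pi/\delta$ and $\psi=\prod_i(\lambda-\theta_i)$. Choose symmetric points with
\[
-1=\lambda_0<\theta_1<\lambda_1<\dots<\theta_k<\lambda_k=1,
\]
and let $\omega=\prod_i(\lambda-\lambda_i)$. Give $\lambda_i$ a weight proportional to $1/(\psi(\lambda_i)\omega'(\lambda_i))$. These weights are symmetric, and they are positive by interlacing. The integral $\int g\psi\,d\mu_0$ is proportional to $g[\lambda_0,\dots,\lambda_k]$, which vanishes for $\deg g<k$. So the $\theta_i$ are the Ritz values and $p_\delta\equiv(-1)^{k+1}$. All $k+1$ weights stay fixed.
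\end{proof}

For a matrix, the theorem says that the norms of the projections of $x_j$ onto the eigenspaces converge, and at most $k$ of the limits are nonzero.

\subsection{Which frequencies survive}
In the rest of this section we assume:
\begin{itemize}
\item[(H)] The set $\Sigma=\supp\mu_0$ lies in $[-1,1]$ and has more than $k$ points. Either $k$ is even, or $\mu_0$ is symmetric and has no atom at $0$.
\end{itemize}
Write $M_m(\nu)=\int\lambda^md\nu$, and call $M_0,\dots,M_{2\ell-1}$ the \emph{lower moments}. Call a probability measure $\nu$ on $\Sigma$ \emph{extremal} if some real monic polynomial $P$ of degree $2\ell$ satisfies
\begin{equation}\label{cert}
\sigma P\le0\ \text{ on }\Sigma,\qquad \int P\,d\nu=0 .
\end{equation}
Such a $\nu$ is the unique maximizer of $\sigma M_{2\ell}$ among the measures $\nu'$ on $\Sigma$ with the same lower moments. Indeed, $\sigma M_{2\ell}(\nu')-\sigma M_{2\ell}(\nu)=\int\sigma P\,d\nu'\le0$. In case of equality both measures are supported on the zeros of $P$, where the lower moments determine them. These are the classical principal representations of moment theory~\cite{KarlinStudden}.

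Let $\mu^*$ be the extremal measure with the lower moments of $\mu_0$. Its existence also follows from the proof of Theorem~\ref{t:select}. Put $\tau_j=\sum_{i<j}\eta(\delta_i)$. Let $\mathcal P$ be the convex hull of the monic polynomials of degree $2\ell$ with all zeros in $[-1,1]$; this set is compact.

\begin{lemma}\label{l:acc}
Assume (H). There is $\delta_*>0$, depending only on $k$, such that the following holds whenever $j\ge1$ and $\delta_0,\dots,\delta_{j-1}\le\delta\le\delta_*$. The lower moments of $\mu_j$ and $\mu_0$ differ by $O(\delta^2)$, and
\[
d\mu_j=\exp(\sigma\tau_j\lambda^{2d}K_j)\,d\mu_0,\qquad K_j=P_j+O(\delta^2)\ \text{ on }|\lambda|\le3 .
\]
Here $P_j\in\mathcal P$, and $K_j$ is analytic and real for real $\lambda$. The implied constants depend only on $k$, and in particular not on $j$.
\end{lemma}
\begin{proof}
For small $\delta_*$, Lemma~\ref{l:small} gives $|Q_s|\le1/2$ on the disc, so every cycle preserves the support and~(H). It also gives
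\[
\log(1+Q_s)=\sigma\eta(s)\lambda^{2d}\big(\psi/\lambda^d+O(s^2)\big).
\]
Summing over the cycles proves the formula for $\mu_j$. By Lemma~\ref{l:small} and~\eqref{dd},
\[
M_m(\mu_{i+1})-M_m(\mu_i)=\sigma\eta(\delta_i)\|\psi_i\|_{\mu_i}^2\cdot
\begin{cases}1+O(\delta^2),&m=2\ell,\\ O(\delta^2),&m<2\ell.\end{cases}
\]
Since $0\le M_{2\ell}\le1$, the first case gives $\sum_{i<j}\eta(\delta_i)\|\psi_i\|^2_{\mu_i}\le2$. The second case then bounds the total change of each lower moment.
\end{proof}

\begin{lemma}\label{l:conc}
Assume (H). Let probability measures $d\nu_j=\exp(\sigma u_j\lambda^{2d}K_j)\,d\mu_0$ converge to $\nu$, where $u_j\to\infty$ and the continuous functions $K_j$ converge to $K$ uniformly on $[-1,1]$. Then $\sigma K\le0$ on $\Sigma$ and $K=0$ on $\supp\nu$.
\end{lemma}
\begin{proof}
By (H), $\lambda^{2d}>0$ almost everywhere for $\mu_0$. If $\sigma K>0$ at a point of $\Sigma$, the densities tend to infinity almost everywhere near it, contradicting Fatou's lemma. Near a point where $\sigma K<0$, the densities are eventually at most $1$ and tend to zero almost everywhere. So $\nu$ vanishes near that point.
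\end{proof}

\begin{theorem}\label{t:select}
Let $A^*=-A$, assume (H), and use a constant step $\delta$.
\begin{enumerate}
\item[(a)] If $\delta$ is below a threshold depending only on $k$, then $\mu_\infty$ is extremal and its lower moments differ from those of $\mu_0$ by $O(\delta^2)$. As $\delta\to0$, we have $\mu_\infty\to\mu^*$.
\item[(b)] Let $\Sigma$ be an interval. Then $\mu^*$ is the $\ell$-point Gauss rule of $\mu_0$ if $\ell$ is even, and its $(\ell+1)$-point Gauss--Lobatto rule if $\ell$ is odd. For small $\delta$, the measure $\mu_\infty$ has exactly as many atoms as $\mu^*$, with nodes and weights differing by $O(\delta^2)$. Here the threshold and the constants also depend on $\mu_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The limit $\mu_\infty$ exists by Theorem~\ref{t:collapse}, and Lemma~\ref{l:acc} bounds the change of the lower moments. By Montel's theorem a subsequence of the $K_j$ converges locally uniformly in $|\lambda|<3$. Its limit $K$ is within $O(\delta^2)$ of a member of $\mathcal P$. Members of $\mathcal P$ are at least $1$ at $\pm2$. So for small $\delta$ we have $K(\pm2)>0$ and, by Cauchy's estimate, $K^{(2\ell)}>0$ on $[-2,2]$.

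Counted with multiplicity, $K$ therefore has an even number $2m\le2\ell$ of zeros $z_i$ in $[-2,2]$. The polynomial
\[
P(\lambda)=(\lambda-2)^{2\ell-2m}\prod_{i=1}^{2m}(\lambda-z_i)
\]
has the same zeros and sign as $K$ on $[-1,1]$. Since $\tau_j\to\infty$, Lemma~\ref{l:conc} gives~\eqref{cert} for $\nu=\mu_\infty$. The polynomials $P$ stay bounded as $\delta\to0$, and~\eqref{cert} is preserved under limits. Hence every limit point of $\mu_\infty$ as $\delta\to0$ is extremal and has the lower moments of $\mu_0$. By uniqueness it is $\mu^*$.

(b) Let $\Sigma=[a,b]$. Both rules have positive weights and reproduce the lower moments. With $\xi_i$ denoting their interior nodes, they satisfy~\eqref{cert} with
\[
P=\prod_{i=1}^{\ell}(\lambda-\xi_i)^2\quad(\sigma=-1),\qquad
P=(\lambda-a)(\lambda-b)\prod_{i=1}^{\ell-1}(\lambda-\xi_i)^2\quad(\sigma=1).
\]
In each case the interior nodes and the weights form $2\ell$ parameters. The Jacobian of the lower moments with respect to them is a confluent Vandermonde matrix with columns scaled by nonzero factors, so it is nonsingular. By the inverse function theorem, some measure of the same form, with parameters changed by $O(\delta^2)$, has the lower moments of $\mu_\infty$. It is extremal, so it equals $\mu_\infty$.
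\end{proof}

\subsection{RT steps for a small tolerance}
RT restarting makes finitely many cycles, but for small $\eps$ there are enough of them to bring the measure close to $\mu^*$. For $\tau>0$ let $\mu^\tau$ be the measure of the form
\begin{equation}\label{path}
d\mu^\tau=\exp(\sigma\tau\lambda^{2d}P)\,d\mu_0,\qquad P\text{ real and monic of degree }2\ell,
\end{equation}
that has the lower moments of $\mu_0$. For even $k$ this is the entropy-regularized solution of the moment problem, known in linear programming from the exponential penalty trajectory~\cite{CSM}. Let $D(\tau)$ be the norm of the monic orthogonal polynomial of degree $k$ for $\mu^\tau$.

\begin{theorem}\label{t:rt}
Let $A^*=-A$ and assume (H). The measure $\mu^\tau$ exists and is unique, and $\mu^\tau\to\mu^*$ and $D(\tau)\to0$ as $\tau\to\infty$. Fix $\tau>0$ and apply RT restarting. For small $\eps$ there is a first index $j\le N$ with $\tau_j\ge\tau$, and as $\eps\to0$,
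\[
\mu_j\to\mu^\tau,\qquad
\delta_j\sim\Big(\frac{(k-1)!\,\eps}{D(\tau)}\Big)^{1/(k-1)} .
\]
If $k$ is even, then also $\eps t_j\to\frac k2\int_0^\tau D(u)\,du$.
\end{theorem}
\begin{proof}
Suppose that $P$ and $\tilde P$ both satisfy the definition, with densities $f$ and $\tilde f$. Since $\deg(P-\tilde P)<2\ell$, we have $\int\sigma(P-\tilde P)(f-\tilde f)\,d\mu_0=0$. The integrand is nonnegative, and positive wherever $f\ne\tilde f$. This proves uniqueness.

Suppose that the steps before index $i$ are at most $\delta_*$ and that $\tau_i\le\tau+1$. By Lemma~\ref{l:acc}, $d\mu_i/d\mu_0\ge\gamma>0$, with $\gamma$ depending only on $k$ and $\tau$. A monic orthogonal polynomial has the least norm among monic polynomials of its degree, so
\[
\gamma\|\psi_0\|_{\mu_0}^2\le\|\psi_i\|_{\mu_i}^2\le1 .
\]
By~\eqref{step} and Lemma~\ref{l:small}, uniformly in such $i$,
\begin{equation}\label{delta}
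\delta_i^{k-1}=\frac{(k-1)!\,\eps}{\|\psi_i\|_{\mu_i}}\,(1+o(1)).
\end{equation}
For small $\eps$ this gives $\delta_i\le\delta_*$, so~\eqref{delta} holds by induction as long as $\tau_i\le\tau+1$. For fixed $\eps$ these steps are bounded below. Hence $\tau_i$ passes $\tau$, in increments that tend to zero with $\eps$.

Choose indices $i=i(\eps)$ with $\tau_i\to u\in(0,\tau]$. By Lemma~\ref{l:acc}, every limit point of $\mu_i$ has the form~\eqref{path} with parameter $u$ and $P\in\mathcal P$, and has the lower moments of $\mu_0$. This proves that $\mu^u$ exists, that $\mu_i\to\mu^u$, and that $\|\psi_i\|_{\mu_i}\to D(u)$. Taking $u=\tau$ in~\eqref{delta} gives the formula for $\delta_j$. For even $k$, relation~\eqref{delta} reads
\[
\eps\delta_i=\tfrac k2\,\|\psi_i\|_{\mu_i}(\tau_{i+1}-\tau_i)(1+o(1)).
\]
Summation and dominated convergence give the limit of $\eps t_j$.

Finally, $\mathcal P$ is compact, so by Lemma~\ref{l:conc} every limit point of $\mu^\tau$ as $\tau\to\infty$ is extremal. It has the lower moments of $\mu_0$ and is therefore $\mu^*$. If $P$ satisfies~\eqref{cert} for $\mu^*$, then $D(\tau)^2\le\int(\lambda^dP)^2d\mu^\tau\to0$.
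\end{proof}

Thus, for even $k$ and to leading order, the ratio $\delta_j/\delta_0$ is a function of the slow time $\eps t_j$. It stays near $1$ while $\eps t_j$ is small, which supports the prediction used by ART in this range. The function is unbounded, so the steps do not remain level on the time scale $1/\eps$.

\section{Examples}\label{s:ex}
The following examples are consequences of Theorem~\ref{t:select}; no floating point computations are involved.

\subsection{A matrix of order five}
Let $A$ be real skew-symmetric with eigenvalues $0,\pm i/2,\pm i$. Let $\mu_0$ have five equal weights, and take $k=4$. Then $\sigma=-1$ and $M_2(\mu_0)=1/2$. The polynomial $P=(\lambda^2-1/4)(\lambda^2-1)$ shows that $\mu^*$ has weight $1/3$ at each of $\pm1/2$ and weight $1/6$ at each of $\pm1$. The component in the null space of $A$ is constant under the exact flow and carries one fifth of the squared norm. It is absent from $\mu^*$.

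\subsection{A transport problem}
Let $(Ay)_m=(y_{m+1}-y_{m-1})/2$ on square-summable sequences indexed by $\mathbb Z$, and let $v$ be a unit impulse. Then $d\mu_0=d\lambda/(\pi\sqrt{1-\lambda^2})$ on $[-1,1]$. Take a sufficiently small constant step and the restart lengths $30$ and $40$ used in~\cite{BK}. For $k=40$, exactly $20$ frequencies survive, within $O(\delta^2)$ of $\cos((2m-1)\pi/40)$, $1\le m\le20$. For $k=30$, exactly $16$ survive, within $O(\delta^2)$ of $\cos(m\pi/15)$, $0\le m\le15$.

\section{Conclusions and outlook}\label{s:fin}
For $A$ satisfying~\eqref{fov} and fixed $k\ge2$, the worst-case number of RT restarts over all final times has exact order $(\|A\|\|v\|/\eps)^2$ as $\eps\to0$. For skew-Hermitian $A$, conservation of norm and energy hides a systematic change of the spectral measure: with a constant step below the resonance threshold, at most $k$ frequencies remain in the limit. These are long-time results. They are consistent with the usual error bound $t\eps$, and the restart count improves on estimates proportional to $t$ only for very large $t$.

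We do not know whether $C_k$ can be taken independent of $k$, as it can for skew-Hermitian matrices. We have also not identified the surviving frequencies for large steps, or for odd $k$ and nonsymmetric measures. The spectral measure in the last RT cycle remains to be determined as well.

\end{document}
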